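# Covariate-dependent Cholesky decomposition with an unknown ordering: minimax rates and a semidefinite estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Cholesky-based covariance regression yields positive definite subject-level covariance matrices, but it presumes that the responses are ordered. In this paper, we study how accurately the directed effects of the covariates can be estimated without an ordering, and without faithfulness or minimum signal conditions. We consider $n$ observations of $p$ sub-Gaussian responses, with bounded eigenvalues and bounded degree. The covariates are bounded, polynomially many, and rich enough to determine a quadratic function, which excludes binary covariates.

Suppose the error variances are constant and the inverse Cholesky factor has degree below $h$ in each covariate. For fixed $h\ge2$ and large enough degree and eigenvalue bounds, we prove that the minimax rate is $(\log p/n)^{1/(2h)}$. This is also the effect size needed to recover directions, although the covariance matrix remains estimable at rate $(\log p/n)^{1/2}$. The minimax rate is attained in polynomial time by a semidefinite program that neither searches over orderings nor needs to know $h$. For log-linear error variances and continuous covariates, the method attains the exponent $1/(4h+2)$ up to logarithmic factors, and the exact exponent is left open.

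## 1 Introduction

Associations among genes, brain regions or financial assets often change with subject-level covariates. Regression models have been developed both for the covariance matrix (Hoff and Niu, 2012) and for its inverse (Zhang and Li, 2023). Building on Pourahmadi (1999), Kim and Zhang (2026) proposed the covariate-dependent Cholesky decomposition (CDCD). Each response is regressed on its predecessors, with coefficients that are linear in the covariates and an error variance that is log-linear. The fitted matrices are always positive definite, and the coefficients are estimated at a root-$n$ rate.

The ordering is a substantive assumption in this model, because coefficients that are linear under one ordering are usually nonlinear under another. Kim and Zhang (2026) leave the case of an unknown ordering open. They suggest estimating the ordering first, and observe that this would also provide subject-level directed acyclic graphs (DAGs), as studied by Ni et al. (2019).

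It is known that heterogeneity can identify directions. Huang et al. (2019) showed this for coefficients that evolve randomly in time. Zhou et al. (2022) showed it for coefficients that depend on a covariate, provided that certain conditional variances are not accidentally constant. Zou et al. (2026) obtained consistency under hidden confounding, for constant coefficients and linearly independent variance effects. Optimal sample sizes are known for DAGs with equal error variances and a minimum edge strength (Ghoshal and Honorio, 2018; Gao et al., 2022; Daskalakis et al., 2025). Most of these guarantees come from removing one source or sink at a time, and they need every step to be correct. Continuous formulations of acyclicity avoid this recursion but are nonconvex (Zheng et al., 2018). We know of no minimax theory for the directed effects in a covariate-dependent DAG.

In this paper, we develop such a theory for the *effect matrices*, which describe how a covariate changes each response in proportion to the others. They are the same under every ordering for which the model holds. Their difficulty is governed by a *depth* $h$, which is at most one plus the largest number of edges that a single covariate modifies along a directed path. Under the conditions in Section 4, we prove three results.

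- With constant error variances, a polynomial-time semidefinite estimator has error of order $\{\log(pq)/n\}^{1/(2h)}$, where $q$ is the number of covariates. It also returns an ordering that respects every effect above this level.
- For fixed $h\ge2$, large enough degree and eigenvalue bounds, and $\log q=O(\log p)$, no procedure improves on this rate, for either estimation or orientation.
- With log-linear error variances and continuous covariates, the estimator attains the exponent $1/(4h+2)$ up to logarithmic factors.

An unknown ordering therefore changes the exponent of the rate, even when $p$ and $q$ are fixed. The phenomenon resembles the slow rates for finite mixtures (Heinrich and Kahn, 2018) and the sensitivity of Riccati equations with eigenvalues on the stability boundary (Lancaster and Rodman, 1995).

Section 2 defines the effect matrices and Section 3 describes their estimation. Section 4 gives the upper and lower bounds, and Section 5 discusses what remains open. All proofs are in the Supplementary Materials that follow.

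## 2 Modified Cholesky Decomposition without an Ordering

We first fix notation. Let $[p]=\{1,\ldots,p\}$, and let $e_k$ be the $k$th coordinate vector. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{1\to1}$ are the operator norm, the Frobenius norm, the largest absolute entry and the largest absolute column sum.

Let $y\in\mathbb R^p$ be the responses and $x\in[-1,1]^q$ the covariates. Assume $\mathbb E(y\mid x)=0$, and write $\Sigma(x)=\mathrm{Cov}(y\mid x)$ and $\Omega(x)=\Sigma(x)^{-1}$. We call an ordering of the responses *valid* if, for all $x\in[-1,1]^q$,

$$
\Omega(x)=T(x)^\top D(x)^{-1}T(x),\qquad T(x)=T_0+\sum_{k=1}^q x_kT_k,\qquad D(x)=D_0\exp\Big(\sum_{k=1}^q x_kB_k\Big). \tag{1}
$$

Here $T(x)$ is unit lower triangular in that ordering, $D_0$ is positive diagonal, and $B_k=\mathrm{diag}(\beta_{1,k},\ldots,\beta_{p,k})$. With $\phi_{t,j,k}=-(T_k)_{tj}$, this corresponds to the regressions

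$$
y_t=\sum_{j\text{ before }t}\Big(\phi_{t,j,0}+\sum_{k=1}^q\phi_{t,j,k}x_k\Big)y_j+\epsilon_t,\qquad \mathrm{Cov}(\epsilon\mid x)=D(x). \tag{2}
$$

The associated DAG has an edge $j\to t$ when some $\phi_{t,j,k}$ is nonzero. We assume that a valid ordering exists, but not that it is known or unique. We speak of *constant variances* when every $B_k$ is zero, and of *log-linear variances* in general. In both cases $D_0$ is unknown and its entries may differ.

Put $L(x)=D(x)^{-1/2}T(x)$ and $N_k=-T_0^{-1}T_k$. The *effect matrix* of covariate $k$ is

$$
M_k=-L(0)^{-1}\frac{\partial L}{\partial x_k}(0)=N_k+\tfrac12T_0^{-1}B_kT_0. \tag{3}
$$

If a subject's standardized errors $L(x)y$ are held fixed, then $\partial y/\partial x_k=M_ky$ at $x=0$. So $(M_k)_{tj}$ is the change in $y_t$ per unit of $x_k$ and per unit of $y_j$. When $T_0=I$, the off-diagonal entries of $M_k$ are exactly the coefficients $\phi_{t,j,k}$.

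The *depth* of the model is the smallest $h\ge 1$ such that $N_k^h=0$ for all $k$. It never exceeds $p$, and

$$
T(we_k)^{-1}=\sum_{j=0}^{h-1}w^jN_k^j\,T_0^{-1}. \tag{4}
$$

Expanding $N_k^h$ over paths shows that the depth is at most $h$ if no directed path contains $h$ edges modified by the same covariate.

**Proposition 1.** *The matrices $M_k$ and $N_k$, and hence the depth, are determined by the function $\Sigma(\cdot)$ on $[-1,1]^q$. If $(M_k)_{tj}\ne0$ for some $k$ and $t\neq j$, then $j$ precedes $t$ in every valid ordering. With constant variances, every ordering that obeys these constraints is valid.*

Proposition 1 is in the spirit of the description of causal orderings in partially linear models by Rothenhäusler et al. (2018). It shows that the effect matrices are a well-defined target even when the DAG is not.

A small example shows why they can be hard to estimate. The model $y_2=\varepsilon x_1y_1+\epsilon_2$ with unit error variances has depth two. Reversing the edge changes $M_1$ by order $\varepsilon$, but changes $\Sigma(x)$ only by order $\varepsilon^2$. An effect smaller than $n^{-1/4}$ therefore cannot be oriented, as is familiar for equal-variance DAGs (Daskalakis et al., 2025). We will see that $\varepsilon^2$ becomes $\varepsilon^h$ at depth $h$.

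## 3 Estimation

### 3.1 Estimation of the precision matrix

Let $\psi_{k,j}$ be a polynomial of degree $j$ in $x_k$, with $\psi_{k,0}=1$. Let $\psi(x)$ collect the products $\prod_k\psi_{k,j_k}(x_k)$ that have total degree at most $J$ and at most $d$ nonconstant factors. Here $d$, and $\kappa$ below, are the constants in the assumptions of Section 4. We take $J=2$ for constant variances and $J=2+\lceil\log n\rceil$ for log-linear variances.

Given observations $(y_i,x_i)$, $i\in[n]$, put

$$
z_i=\psi(x_i)\otimes y_i,\qquad \widehat\Gamma=\frac1n\sum_{i=1}^nz_iz_i^\top,\qquad \hat\nu=\frac1n\sum_{i=1}^n\psi(x_i).
$$

The identity $\Sigma(x)\Omega(x)=I$ suggests the following version of the estimator of Cai et al. (2011). For each $t\in[p]$, solve

$$
\hat\theta_t\in\operatorname{argmin}\big\{\|\theta\|_1:\ \|\widehat\Gamma\theta-\hat\nu\otimes e_t\|_\infty\le\lambda\big\}. \tag{5}
$$

Let $\widetilde\Omega(x)$ have columns $\{\psi(x)^\top\otimes I\}\hat\theta_t$. Symmetrizing as in Yuan (2010), let $\widehat\Omega(x)$ be a matrix nearest to $\widetilde\Omega(x)$ in $\|\cdot\|_{1\to1}$ among the symmetric matrices with eigenvalues in $[\kappa^{-1},\kappa]$.

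### 3.2 Estimation of the effect matrices

Fix $k$ and restrict the model to the axis $x=we_k$. Row $t$ of $L$ is $e^{-\beta_{t,k}w/2}$ times an affine function of $w$. By (4), row $t$ of $L^{-\top}$ is $e^{\beta_{t,k}w/2}$ times a polynomial of degree below $h$. We keep these two properties and no longer require the factors to be triangular, or even square.

Let $\mathcal B=\{0\}$ for constant variances. For log-linear variances, let $\mathcal B$ consist of the multiples of $1/n$ in $[-\log\kappa,\log\kappa]$. Fix $m\in[p]$. For each $b\in\mathcal B$, let $A_b(w)$ and $R_b(w)$ be matrix polynomials of degrees at most $1$ and $m-1$, with $p$ columns and a common number of rows. Stack them vertically as

$$
A(w)=\big(e^{-bw/2}A_b(w)\big)_{b\in\mathcal B},\qquad R(w)=\big(e^{bw/2}R_b(w)\big)_{b\in\mathcal B}.
$$

With $\mathcal W=\{j/(p+1):j\in\mathbb Z,\ |j|\le p+1\}$, we require

$$
R(w)^\top A(w)=I\ \text{ for all }w\in\mathbb R,\qquad \max_{w\in\mathcal W}\|A(w)-R(w)\widehat\Omega(we_k)\|_2\le\tau, \tag{6}
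$$

and we set

$$
\widehat M_k=-R(0)^\top A'(0). \tag{7}
$$

This problem is convex in the Gram representation of sums of squares (Parrilo, 2003). Place the coefficient matrices of $A_b$ and $R_b$ side by side, and let $Q_b$ be the Gram matrix of their columns. It is an arbitrary positive semidefinite matrix of order $p(m+2)$. The matrices $R^\top A$, $A^\top A$, $R^\top R$ and (7) are all linear in $(Q_b)$. Given the first constraint in (6), the second is

$$
A^\top A-2\widehat\Omega+\widehat\Omega R^\top R\,\widehat\Omega\preceq\tau^2I\quad\text{on }\mathcal W.
$$

Hence (6) is a semidefinite program.

**Algorithm 1.** Covariate-dependent Cholesky decomposition without an ordering.

- **Input:** the data, the constants $d$ and $\kappa$, and tuning parameters $\lambda$ and $\tau$.
- **Step 1:** Compute $\widehat\Omega$ from (5).
- **Step 2:** For each $k\in[q]$, find the smallest $m\in[p]$ for which (6) is feasible. Compute $\widehat M_k$ from any feasible point.
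- **Step 3:** Draw an arrow $j\to t$, $j\ne t$, when $\max_k|(\widehat M_k)_{tj}|>u$. Take the smallest $u\ge0$ for which this graph is acyclic, and return one of its topological orderings.

For constant variances, the programs have size polynomial in $n$, $p$ and $q$, whatever the values of $d$ and $h$. For log-linear variances, the same holds for fixed $d$. The proof of Theorem 1 gives a point that satisfies (6) with $5\tau/6$ in place of $\tau$. It is therefore enough to minimize the maximum in (6) to within $\tau/6$ and accept $m$ when the value found is at most $\tau$.

## 4 Theoretical Properties

The main difficulty is that nonzero coefficients may be arbitrarily small, so no individual decision about a source or a sink can be trusted. We instead compare any feasible factor in (6) with the true one. Their ratio is nearly orthogonal, and we show that this forces it to be nearly constant. We use the following conditions, with $\kappa\ge2$ and $d\geq1$.

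**Assumption 1.** The pairs $(y_i,x_i)$ are independent copies of $(y,x)$, and $\mathbb E\exp(y_t^2/\kappa^2)\le2$ for all $t$. The eigenvalues of $\Sigma(x)$ lie in $[\kappa^{-1},\kappa]$ for all $x\in[-1,1]^q$.

**Assumption 2.** Under some valid ordering, each regression in (2) has at most $d$ responses as regressors, and its coefficients and variance together involve at most $d$ covariates. Each response is a regressor in at most $d$ regressions.

**Assumption 3.** We have $|\psi_{k,j}|\le\kappa j$ on $[-1,1]$ for $j\ge1$, and $\lambda_{\min}(\mathbb E\,\psi(x)\psi(x)^\top)\ge\kappa^{-1}$.

Assumption 1 does not require Gaussian or independent errors. The diagonal entries of $D(x)$ are prediction error variances, so they lie in $[\kappa^{-1},\kappa]$. This gives $\sum_k|\beta_{t,k}|\le\log\kappa$. Assumption 2 is no restriction when $d=\max(p,q)$.

Assumption 3 holds for independent uniform covariates, with normalized Legendre polynomials. When $J=2$, it also holds, for a suitable $\kappa$, for independent genotypes coded $-1,0,1$ with frequencies bounded away from zero. It fails for binary covariates. Some such restriction is needed, since with a single binary covariate every ordering fits the data exactly.

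Our main tool is a deterministic inequality that does not depend on the dimension.

**Proposition 2.** *Suppose that the eigenvalue bounds of Assumption 1 hold and the depth is at most $h\le p$. Suppose that $\|\widehat\Omega(we_k)-\Omega(we_k)\|_2\le\delta$ on $\mathcal W$, where $0<8\kappa\delta\le11^{-h}$. Let $(A,R)$ satisfy (6) with $m\le h$ and $\tau=3\sqrt\kappa\,\delta$.*

*(a) If $B_k=0$ and $\mathcal B=\{0\}$, then $\|\widehat M_k-M_k\|_2\le44\kappa h(8\kappa\delta)^{1/h}$.*

*(b) For any $B_k$ and any finite $\mathcal B\subset[-\log\kappa,\log\kappa]$, we have $\|\widehat M_k-M_k\|_2\le C_{\kappa,h}\,\delta^{1/(2h+1)}$, where $C_{\kappa,h}$ depends only on $\kappa$ and $h$.*

We now turn to the convergence rate. Let $m_\psi$ be the length of $\psi$, let $\Psi=\sup_x\|\psi(x)\|_\infty$, and let $s=(d+1)^2\binom{J+d}{d}$. For a sufficiently large $C_0$ depending only on $\kappa$, set

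$$
\lambda=C_0\Psi^2\sqrt{s\log(pqm_\psi)/n},\qquad \delta_n=34\kappa^2\Psi s\lambda,\qquad \tau=3\sqrt\kappa\,\delta_n. \tag{8}
$$

For constant variances, $\delta_n\le C_\kappa d^6\sqrt{\log(pq)/n}$. For log-linear variances, $\delta_n\le C_{\kappa,d}(\log n)^{5d}\sqrt{\log(pq)/n}$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $p\ge2$, $n\ge3$, the depth is at most $h\le p$, and $8\kappa\delta_n\le11^{-h}$. With probability at least $1-(pq)^{-2}$, Algorithm 1 with the tuning (8) has all of the following properties.*

*(a) $\sup_{x\in[-1,1]^q}\|\widehat\Omega(x)-\Omega(x)\|_2\le\delta_n$.*

*(b) $\max_k\|\widehat M_k-M_k\|_2\le r_n$, where*

$$
r_n=\begin{cases}44\kappa h\,(8\kappa\delta_n)^{1/h}&\text{for constant variances},\\[2pt] C_{\kappa,h}\,\delta_n^{1/(2h+1)}&\text{for log-linear variances}.\end{cases}
$$

*(c) The returned ordering places $j$ before $t$ whenever $t\ne j$ and $\max_k|(M_k)_{tj}|>2r_n$.*

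The algorithm does not use $h$, so it adapts to the depth. Part (c) also gives a guarantee for the two-step approach suggested by Kim and Zhang (2026). With constant variances, $(M_k)_{tj}=\phi_{t,j,k}$ for every edge $j\to t$ that is not bypassed by a longer directed path. If each such edge has $\max_{k\geq1}|\phi_{t,j,k}|>2r_n$, the output is a topological ordering of the DAG. A known-ordering estimator can then be applied to an independent part of the sample.

The next result shows that the exponent for constant variances cannot be improved.

**Theorem 2.** *Let $h\ge2$, $p\ge4h$, $d\ge2h$ and $\kappa\ge6$, and fix any distribution of $x$ on $[-1,1]^q$. Let $\mathcal P$ be the class of models with Gaussian errors, constant variances and depth at most $h$ that satisfy Assumptions 1 and 2. Put*

$$
\rho_n=\min\Big\{1,\ \Big(\frac{\log\lfloor p/(2h)\rfloor}{n}\Big)^{1/(2h)}\Big\}.
$$

*(a) Every estimator $\widetilde M$ satisfies $\sup_{P\in\mathcal P}P(\|\widetilde M-M_1\|_2\ge\rho_n/80)\ge1/3$.*

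*(b) For every estimator of the ordering, there is a $P\in\mathcal P$ under which, with probability at least $1/3$, it places $t$ before $j$ for some pair with $|(M_1)_{tj}|\ge\rho_n/(28h)$.*

Fix $h$, $d$ and $\kappa$ as in Theorem 2. Suppose that Assumption 3 holds, $\log q=O(\log p)$ and $\log p=o(n)$. Theorems 1 and 2 then show that

$$
\Big(\frac{\log p}{n}\Big)^{1/(2h)}
$$

is both the minimax rate for the effect matrices and the threshold for their orientation over $\mathcal P$. Restricting attention to polynomial-time procedures does not change this rate. The class $\mathcal P$ is contained in the log-linear model, so the optimal exponent there lies between $1/(4h+2)$ and $1/(2h)$.

## 5 Discussion

With constant variances and bounded degree, the precision matrix can be estimated at the usual rate without an ordering. The ordering matters for the directed interpretation, and the depth determines how much. The rates are worst-case rates, and faster ones are possible under separation conditions. We have not studied the numerical performance of Algorithm 1.

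Two questions remain. We have not determined the exact exponent for log-linear variances. Binary covariates also need a different theory, because a nonconstant affine vector can have constant length on the vertices of a cube. For genetic studies, this is a reason to retain all three genotype levels when directions are of interest and an additive model is plausible.

## Supplementary Materials

### S1 Proof of Proposition 1

Let $L$ and $\widetilde L$ come from two representations of the form (1). Both are analytic, so $L^\top L=\widetilde L^\top\widetilde L$ on all of $\mathbb R^q$. Thus $U(x)=\widetilde L(x)L(x)^{-1}$ is orthogonal for every $x$.

A unit triangular polynomial matrix has a polynomial inverse. Hence

$$
U_{it}=e^{\gamma_{it}^\top x}P_{it}(x),\qquad (U^{-1})_{ti}=e^{-\gamma_{it}^\top x}\widetilde P_{it}(x),
$$

where $P_{it}$ and $\widetilde P_{it}$ are polynomials and $\gamma_{it}$ has coordinates $(\beta_{t,k}-\tilde\beta_{i,k})/2$. These two entries are equal. A nonconstant exponential is not a rational function, so $U_{it}\equiv0$ unless $\gamma_{it}=0$.

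It follows that $U$ is a bounded polynomial, hence constant, and that $\widetilde B_kU=UB_k$. Therefore $\widetilde L(x)=UL(x)$ and $\widetilde T(x)=\widetilde D_0^{1/2}UD_0^{-1/2}T(x)$. Constant left factors cancel in the definitions of $M_k$ and $N_k$, which proves the first claim. The second holds because (3) is lower triangular in any valid ordering.

With constant variances, $M_k$ has zero diagonal, and $\Omega(x)=G(x)^\top\Omega(0)G(x)$ for $G(x)=I-\sum_kx_kM_k$. In any ordering that obeys the constraints, $G(x)$ is unit lower triangular. Take the modified Cholesky decomposition $\Omega(0)=\widetilde T_0^\top\widetilde D_0^{-1}\widetilde T_0$ in that ordering. Then $\widetilde T(x)=\widetilde T_0G(x)$ gives (1). ∎

### S2 Proof of Proposition 2

Write $L(w)$, $\Omega(w)$ and $\widehat\Omega(w)$ for the restrictions to $x=we_k$. On $[-1,1]$, both $\|L\|_2$ and $\|L^{-1}\|_2$ are at most $\sqrt\kappa$. Define

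$$
U=AL^{-1},\qquad V=RL^\top,\qquad E=U-V.
$$

By (6), $V^\top U=I$ on $\mathbb R$. Hence $U^\top U=I+E^\top U$ and $V^\top V=I-V^\top E$, which give

$$
\max\{\|U(w)\|_2,\|V(w)\|_2\}\le1+\|E(w)\|_2\qquad\text{for all }w\in\mathbb R. \tag{9}
$$

Next,

$$
E=(A-R\widehat\Omega)L^{-1}+VL^{-\top}(\widehat\Omega-\Omega)L^{-1}.
$$

On $\mathcal W$ this yields $\|E\|_2\le3\kappa\delta+\kappa\delta(1+\|E\|_2)$, and so

$$
\max_{w\in\mathcal W}\|E(w)\|_2\le\eta:=8\kappa\delta\le11^{-h}. \tag{10}
$$

Differentiating $A=UL$ gives $R^\top A'=L^{-1}V^\top U'L+L^{-1}L'$. Since $0\in\mathcal W$, we obtain

$$
\|\widehat M_k-M_k\|_2\le2\kappa\|U'(0)\|_2. \tag{11}
$$

It remains to bound $U'(0)$.

**Part (a).** By (4), the matrices $U$, $V$ and $E$ are polynomials of degree at most $h$. The grid $\mathcal W$ contains $h+1$ equally spaced points with spacing

$$
\frac{\lceil(p+1)/(h+1)\rceil}{p+1}\in\Big[\frac1{h+1},\frac2{h+1}\Big].
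$$

For $\varrho\ge1$ and $|w|\le\varrho$, Lagrange interpolation at these points gives

$$
\|E(w)\|_2\le\eta\sum_{j=0}^h\frac{(2\varrho)^h(h+1)^h}{j!\,(h-j)!}=\eta\,(4\varrho)^h\frac{(h+1)^h}{h!}\le\eta\,(11\varrho)^h,
$$

where we used $(h+1)^h/h!\le e^h$.

Take $\varrho=\eta^{-1/h}/11\ge1$. By (9), $\|U\|_2\le2$ on the whole interval $[-\varrho,\varrho]$. Bernstein's inequality states that a real polynomial $f$ of degree at most $h$ satisfies $|f'(0)|\le(h/\varrho)\sup_{[-\varrho,\varrho]}|f|$ (Borwein and Erdélyi, 1995). Applying it to $u^\top U(w)v$ for unit vectors $u$ and $v$ gives $\|U'(0)\|_2\le22h\eta^{1/h}$. With (11), this proves (a).

**Part (b).** Below, $C$ denotes constants that depend only on $\kappa$ and $h$. Put $K=2h+1$.

Suppose row $i$ of $A$ belongs to the block $b_i\in\mathcal B$, and put $\gamma_{it}=(\beta_{t,k}-b_i)/2$. Then $|\gamma_{it}|\le\log\kappa$. The entries $U_{it}$ and $V_{it}$ equal $e^{\gamma_{it}w}$ and $e^{-\gamma_{it}w}$, respectively, times polynomials of degree at most $h$. Let $\mathcal D$ multiply the $(i,t)$ entry of a matrix by $\gamma_{it}$, and let $\partial=d/dw$. These operators commute, and

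$$
(\partial-\mathcal D)^{h+1}U=0,\qquad(\partial+\mathcal D)^{h+1}V=0. \tag{12}
$$

For real $v$, the map $e^{\mathrm iv\mathcal D}$ multiplies a matrix on each side by a unitary diagonal matrix, so it preserves $\|\cdot\|_2$. We use two consequences.

First, let $f$ be smooth. Cut it off outside a neighborhood of $[-\log\kappa,\log\kappa]$ and apply Fourier inversion. This gives $\|f(\mathcal D)Z\|_2\le C_f\|Z\|_2$, where $C_f$ depends only on $\kappa$ and on bounds for $f$, $f'$ and $f''$ on that neighborhood.

Second, Kolmogorov's (1949) inequality states that $\sup|f^{(j)}|\le\frac\pi2(\sup|f|)^{1-j/r}(\sup|f^{(r)}|)^{j/r}$ for real functions on $\mathbb R$ and $0\le j\le r$. Applied to real linear functionals of $e^{\mathrm iv\mathcal D}Z$, it gives

$$
\|\mathcal D^jZ\|_2\le\tfrac\pi2\,\|Z\|_2^{1-j/r}\,\|\mathcal D^rZ\|_2^{j/r}. \tag{13}
$$

*Step 1: derivatives at zero.* By (12), each entry of $U$ and of $E$ solves $(\partial^2-\gamma^2)^{h+1}g=0$ with $\gamma=\gamma_{it}$. A nonzero real solution has at most $2h+1$ real zeros, by Rolle's theorem. Hence a solution is determined by its values at any $2h+2$ distinct points.

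Choose $2h+2$ equally spaced points $w_l\in\mathcal W$, starting at $-1$, with spacing

$$
\frac{\lfloor(p+1)/(h+1)\rfloor}{p+1}\in\Big[\frac1{2h+2},\frac1{h+1}\Big].
$$

The linear map from $(g(0),\ldots,g^{(K)}(0))$ to $(g(w_l))_l$ is invertible, and it is smooth in $\gamma$ and in the spacing. So $g^{(i)}(0)=\sum_lf_{il}(\gamma)g(w_l)$, where the functions $f_{il}$ are smooth uniformly over the possible spacings. The first consequence above, with (9) and (10), gives

$$
\|E^{(i)}(0)\|_2\le C\eta,\qquad\|U^{(i)}(0)\|_2\le C,\qquad0\le i\le K. \tag{14}
$$

*Step 2: mixed derivatives of order $K$.* Write $a_{ij}=\|\mathcal D^jU^{(i)}(0)\|_2$. If $i+j=K$, then $\partial^i\mathcal D^j$ is a linear combination of the operators $(\partial-\mathcal D)^l(\partial+\mathcal D)^{K-l}$.

If $l\ge h+1$, this operator annihilates $U$. Otherwise $K-l\ge h+1$, so it annihilates $V$ and has the same value on $U$ as on $E$. By (14),

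$$
a_{ij}\le C\eta\qquad\text{when }i+j=K. \tag{15}
$$

*Step 3: rescaling.* Put

$$
\xi=\eta^{1/K}\le1,\qquad\mu=\max\{\xi,a_{10},a_{20}^{1/2},\ldots,a_{h0}^{1/h}\},\qquad\omega=\xi/\mu\le1,\qquad\alpha_i=a_{i0}/\mu^i.
$$

For $0\le i\le h$, we have $a_{i0}\le2\mu^i$, and (15) gives $a_{i,K-i}\le C\mu^i\xi^{K-i}$. By (13), $a_{ij}\le C\mu^i\xi^j$ for $0\le j\le K-i$.

For $h<i\le2h$, expand $\partial^i=\{(\partial-\mathcal D)+\mathcal D\}^i$ and use (12). This expresses $U^{(i)}$ as a linear combination of the $\mathcal D^{i-l}U^{(l)}$ with $l\le h$. Therefore

$$
\alpha_i\le C\omega\qquad\text{for }h<i\le2h. \tag{16}
$$

*Step 4: near orthogonality.* For $1\le i\le h$, differentiate $U^\top U=I+E^\top U$ exactly $2i$ times at zero. The middle term on the left is $\binom{2i}{i}U^{(i)\top}U^{(i)}$, whose norm is $\binom{2i}{i}a_{i0}^2$. By (14),

$$
a_{i0}^2\le C\eta+C\sum_{l=i+1}^{2i}a_{l0}\,a_{2i-l,0}.
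$$

Since $\eta\le\xi^{2i}\le\omega\mu^{2i}$, it follows that $\alpha_i^2\le C(\omega+\max_{i<l\le2h}\alpha_l)$. Downward induction from (16) gives $\alpha_i\le C\omega^{2^{-h}}$ for $1\le i\le h$.

By the definition of $\mu$, either $\omega=1$ or one of these $\alpha_i$ equals one. In both cases $\omega\ge1/C$. Thus $\|U'(0)\|_2\le\mu\le C\eta^{1/K}$, and (11) proves (b). ∎

### S3 Proof of Theorem 1

In this section, $C$ depends only on $\kappa$. Since $\delta_n\le1$, we have $s\le n$, $\log(pqm_\psi)\le n$ and $8\kappa^2s\lambda\le1$.

**Part (a).** Column $t$ of $\Omega(x)$ is $\sum_iL_{it}(x)L_{i\cdot}(x)^\top$. By Assumption 2, this sum has at most $d+1$ nonzero terms. Each term has at most $d+1$ nonzero coordinates, involves at most $d$ covariates, and has entries bounded by $\kappa$.

With constant variances, each term is quadratic in $x$. Otherwise it is a quadratic times $e^{-u}$, where $u=\sum_k\beta_{i,k}x_k$ and $|u|\le\log\kappa$. Replacing $e^{-u}$ by its Taylor polynomial of degree $J-2$ causes a relative error of at most $\kappa^2(\log\kappa)^{J-1}/(J-1)!\le C/n$. In both cases,

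$$
\Omega(x)e_t=\{\psi(x)^\top\otimes I\}\theta_t+g_t(x),\qquad\sup_x\|g_t(x)\|_1\le Cs/n,
$$

where $\theta_t$ has at most $s$ nonzero entries. Assumption 3 gives $\|\theta_t\|_2^2\le\kappa\,\mathbb E\|\Omega e_t-g_t\|_2^2\le C$. Hence $\|\theta_t\|_1\le C\sqrt s$.

Let $\Gamma=\mathbb E\{\psi\psi^\top\otimes\Sigma(x)\}$ and $\nu=\mathbb E\psi$. Then

$$
\lambda_{\min}(\Gamma)\ge\kappa^{-2},\qquad\Gamma\theta_t=\nu\otimes e_t-\mathbb E\{\psi\otimes\Sigma g_t\}.
$$

The entries of $z_iz_i^\top$ have sub-exponential norm at most $\kappa^2\Psi^2$. Bernstein's inequality for sub-exponential variables (Vershynin, 2018, Theorem 2.8.1) and a union bound show that, with probability at least $1-(pq)^{-2}$,

$$
\max\{\|\widehat\Gamma-\Gamma\|_\infty,\|\hat\nu-\nu\|_\infty\}\le\zeta:=C\Psi^2\sqrt{\log(pqm_\psi)/n}.
$$

We work on this event. For $C_0$ large enough,

$$
\|\widehat\Gamma\theta_t-\hat\nu\otimes e_t\|_\infty\le\zeta(\|\theta_t\|_1+1)+\kappa\Psi\sup_x\|g_t(x)\|_1\le\lambda,
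$$

so $\theta_t$ is feasible in (5).

Let $\Delta=\hat\theta_t-\theta_t$. The inequality $\|\hat\theta_t\|_1\le\|\theta_t\|_1$ implies $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. Also $\|\widehat\Gamma\Delta\|_\infty\le2\lambda$. Therefore

$$
\|\Delta\|_1^2\le4\kappa^2s\,\Delta^\top\Gamma\Delta\le4\kappa^2s\big(2\lambda\|\Delta\|_1+\zeta\|\Delta\|_1^2\big).
$$

Since $8\kappa^2s\zeta\le1$, we obtain $\|\Delta\|_1\le16\kappa^2s\lambda$. Hence, for every $x$,

$$
\|\widetilde\Omega(x)-\Omega(x)\|_{1\to1}\le16\kappa^2\Psi s\lambda+\lambda\le\delta_n/2.
$$

The matrix $\Omega(x)$ is a candidate in the projection that defines $\widehat\Omega(x)$, so the projection at most doubles this error. For symmetric matrices, $\|\cdot\|_2\le\|\cdot\|_{1\to1}$. This proves (a).

**Part (b).** Fix $k$. Round each $\beta_{t,k}$ toward zero to a point of $\mathcal B$. Let $\bar L(w)$ be the resulting factor on the $k$th axis, and let $\bar\Omega=\bar L^\top\bar L$. For $|w|\le1$,

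$$
\|\bar\Omega-\Omega\|_2\le\kappa(e^{1/n}-1)\le\delta_n,\qquad\|\bar L^{-1}\|_2\le e^{1/(2n)}\sqrt\kappa\le\tfrac54\sqrt\kappa.
$$

Take $A=\bar L$ and $R=\bar L^{-\top}$, with rows grouped by their rounded slopes. By (4), they have the required form with $m=h$. Moreover, $R^\top A=I$ and

$$
\|A-R\widehat\Omega\|_2=\|\bar L^{-\top}(\bar\Omega-\widehat\Omega)\|_2\le\tfrac52\sqrt\kappa\,\delta_n=\tfrac56\tau.
$$

So Step 2 stops at some $m\le h$, and Proposition 2 applies with $\delta=\delta_n$.

**Part (c).** At the threshold $u=r_n$, every arrow corresponds to a nonzero entry of some $M_k$. By Proposition 1, this graph is acyclic. The selected threshold is therefore at most $r_n$, and every pair with $\max_k|(M_k)_{tj}|>2r_n$ receives an arrow. ∎

### S4 Proof of Theorem 2

Put $\varepsilon=\rho_n/7$. The construction rests on the fact that a $2\times2$ skew-symmetric matrix $Z$ and its negative give the same product $(I-wZ)^\top(I-wZ)$. Such a $Z$ describes a cycle. We attach a chain to it and add a very small feedback term that makes the whole matrix nilpotent.

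*Step 1: a nilpotent matrix.* Let $\vartheta=\pi/2$ for odd $h$, and $\vartheta=(h-1)\pi/(2h)$ for even $h$. Write $a+\mathrm ib=\varepsilon e^{\mathrm i\vartheta}$. Then $b\ge\varepsilon/\sqrt2$, and $(a+\mathrm ib)^h$ is purely imaginary. Polynomial division gives

$$
z^h=\{(z-a)^2+b^2\}\,g(z)+c\,(z-a),\qquad g(z)=\sum_{j=0}^{h-2}g_jz^{h-2-j},\qquad g_j=\varepsilon^j\frac{\sin\{(j+1)\vartheta\}}{\sin\vartheta}. \tag{17}
$$

The remainder has this form because it is a real polynomial of degree at most one with a purely imaginary value at $a+\mathrm ib$. Evaluating there gives $|bc|=\varepsilon^h$.

Define the $h\times h$ matrix $N_+$ by

$$
\begin{aligned}
(N_+v)_1&=av_1-bv_2, & (N_+v)_2&=bv_1+av_2-cv_h,\\
(N_+v)_3&=v_2-\sum_{j=1}^{h-2}g_jv_{j+2}, & (N_+v)_j&=v_{j-1}\quad(4\le j\le h),
\end{aligned}
$$

omitting rows with index above $h$.

Suppose $N_+v=zv$ with $v\ne0$ and $z\in\mathbb C$. Rows $3,\ldots,h$ give $v_j=z^{h-j}v_h$ for $j\ge3$, and $v_2=g(z)v_h$. The latter is trivially true when $h=2$. Rows 1 and 2 give

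$$
\{(z-a)^2+b^2\}v_2+c(z-a)v_h=0,
$$

so $z^hv_h=0$ by (17). If $v_h=0$, then $v_2=\cdots=v_h=0$, and row 2 forces $v_1=0$. Hence $z=0$, and $N_+^h=0$.

Splitting $N_+$ into the shift, the rotation block, the entry $c$ and the row of $g_j$'s gives

$$
\|N_+\|_2\le1+\varepsilon+\sqrt2\,\varepsilon+\frac{\sqrt2\,\varepsilon}{\sqrt{1-\varepsilon^2}}\le2.
$$

*Step 2: its reflection.* Let $S=\mathrm{diag}(-1,1,\ldots,1)$ and $N_-=SN_+S$. The first row of $N_++N_+^\top$ is $2ae_1^\top$. The first row of $N_+^\top N_+$ is $\varepsilon^2e_1^\top-bc\,e_h^\top$. Put $H_\pm(w)=I-wN_\pm/4$ and $W_\pm=H_\pm^\top H_\pm$. Then

$$
N_+-N_-=2b\,(e_2e_1^\top-e_1e_2^\top),\qquad W_+-W_-=-\frac{bc\,w^2}{8}(e_1e_h^\top+e_he_1^\top). \tag{18}
$$

The first difference has order $\varepsilon$, while the second has order $\varepsilon^h$. For $|w|\le1$, the singular values of $H_\pm$ lie in $[1/2,3/2]$.

*Step 3: two Cholesky models.* The matrices $N_+$ and $N_-$ are triangular in different bases, whereas valid orderings may differ only by a permutation. We resolve this by using one block of responses for each basis.

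By the real Schur decomposition, there are orthogonal matrices $O_\pm$ such that $O_\pm^\top N_\pm O_\pm$ are strictly lower triangular. For $y=(y',y'')\in\mathbb R^h\times\mathbb R^h$, put $u=O_+y'$ and $v=O_-y''$. With $w=x_1$, define

$$
\begin{aligned}
y^\top\Omega_{\rm I}(x)y&=\|H_+u\|_2^2+\tfrac43\|H_-(v-u/2)\|_2^2,\\
y^\top\Omega_{\rm II}(x)y&=\|H_-v\|_2^2+\tfrac43\|H_+(u-v/2)\|_2^2.
\end{aligned}
$$

The first model has the form (1) in the ordering $(y',y'')$, with

$$
T(x)=\begin{pmatrix}O_+^\top H_+O_+&0\\-\tfrac12O_-^\top H_-O_+&O_-^\top H_-O_-\end{pmatrix},\qquad D(x)=\mathrm{diag}\big(I,\tfrac34I\big).
$$

By symmetry, the second has the form (1) in the ordering $(y'',y')$. Both satisfy Assumption 2 with $d=2h$.

At $w=0$, both precision matrices have eigenvalues $2/3$ and $2$. For $|w|\le1$, their eigenvalues therefore lie in $[1/6,9/2]$. The corresponding Gaussian models satisfy Assumption 1 with $\kappa=6$.

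In the coordinates $(u,v)$, expanding the two quadratic forms and using (18) gives

$$
\Omega_{\rm I}-\Omega_{\rm II}=\frac13\begin{pmatrix}-1&2\\2&-1\end{pmatrix}\otimes(W_+-W_-),\qquad\|\Omega_{\rm I}-\Omega_{\rm II}\|_F\le\varepsilon^h. \tag{19}
$$

In the same coordinates, the effect matrices of $x_1$ are

$$
M^{\rm I}=\frac14\begin{pmatrix}N_+&0\\\tfrac12(N_+-N_-)&N_-\end{pmatrix},\qquad M^{\rm II}=\frac14\begin{pmatrix}N_+&\tfrac12(N_--N_+)\\0&N_-\end{pmatrix}.
$$

Both are similar to $\mathrm{diag}(N_+,N_-)/4$, so both models have depth at most $h$.

In the coordinates $y$, the lower left block of $M^{\rm I}$ is $F=O_-^\top(N_+-N_-)O_+/8$. Since $N_+-N_-$ is skew-symmetric, the upper right block of $M^{\rm II}$ is $F^\top$. By (18), $F$ has two singular values equal to $b/4$. Hence

$$
\|M^{\rm I}-M^{\rm II}\|_2\ge\frac b4\ge\frac{\rho_n}{40},\qquad\|F\|_\infty\ge\frac{\|F\|_F}{h}\ge\frac{\rho_n}{28h}. \tag{20}
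$$

In particular, one fixed pair of responses carries an effect of size at least $\rho_n/(28h)$ in both models, with opposite directions.

*Step 4: testing.* Let $\ell=\lfloor p/(2h)\rfloor\ge2$. Form $\ell$ blocks of $2h$ responses that are independent given $x$, and let any remaining responses be independent standard normal variables. Under $P_0$, every block follows model I. Under $P_j$, $j\in[\ell]$, block $j$ follows model II and the others follow model I. All these distributions belong to $\mathcal P$.

Let $\mu_i$ be the eigenvalues of $\Omega_{\rm II}^{-1/2}\Omega_{\rm I}\Omega_{\rm II}^{-1/2}$. By (19), $\sum_i(\mu_i-1)^2\le36\varepsilon^{2h}\le1/4$. Given $x$, the Kullback–Leibler divergence of one observation is thus

$$
\tfrac12\sum_i(\mu_i-1-\log\mu_i)\le18\varepsilon^{2h}.
$$

Consequently,

$$
\mathrm{KL}(P_j^{\otimes n},P_0^{\otimes n})\le18n\varepsilon^{2h}\le18\cdot7^{-4}\log\ell\le\tfrac1{100}\log\ell.
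$$

We apply Theorem 2.5 of Tsybakov (2009) with the discrete metric on $\{0,\ldots,\ell\}$. It states that, if these divergences average at most $\alpha\log\ell$ with $0<\alpha<1/8$, every estimator of the index has maximal error probability at least

$$
\frac{\sqrt\ell}{1+\sqrt\ell}\Big(1-2\alpha-\sqrt{\frac{2\alpha}{\log\ell}}\Big).
$$

For $\alpha=1/100$ and $\ell\ge2$, this exceeds $1/3$.

By (20), an estimate of $M_1$ with error below $\rho_n/80$ identifies the index. So does an ordering that respects every effect of size at least $\rho_n/(28h)$, through the direction it assigns to the fixed pair in each block. This proves (a) and (b). ∎
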